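# Truncated logistic and Gumbel mechanisms: the only positive log-concave noises for which resampling is post-processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy answer can be kept inside an interval by redrawing the noise until the answer falls there. Fu, Sun, Liu and Chen showed that this preserves the Rényi differential privacy (RDP) of the Gaussian mechanism on every interval, and that of the Laplace mechanism on certain intervals. The strongest statement of this kind would be that the truncated mechanism is a post-processing of the untruncated one. We determine when this holds, exactly and for all real query values, among noises with a positive log-concave density on the line. It holds for every interval if and only if the noise is logistic, Gumbel or reflected Gumbel. The two half-lines already force this conclusion. For symmetric noise in this class, redrawing negative outputs is therefore a post-processing only when the noise is logistic. We give the post-processing maps and the RDP expression of the truncated logistic mechanism.

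## 1 Introduction

Differential privacy (DP) [1] protects individuals by randomizing the statistics that are published about them. For numerical queries one usually adds Laplace or Gaussian noise, and tracks the privacy loss with pure DP or with RDP [2].

Noise can produce impossible answers, such as negative counts. One remedy is to clamp the answer to the valid interval. This is a post-processing and costs no privacy, but it puts atoms at the endpoints. Another is *truncation*, which redraws the noise until the answer is valid. Truncation leaves no atoms, but it consults the true answer repeatedly, so its privacy needs a separate analysis.

Fu, Sun, Liu and Chen [3] carried out this analysis in RDP. Gaussian noise keeps its bound on every interval, and Laplace noise keeps it on intervals that avoid both true answers. Related Gaussian bounds appear in [4, 5], and [6] covers convex sets and the whole trade-off curve. Truncated Laplace noise loses privacy on general intervals [7, 8], and for an arbitrary $\epsilon$-DP mechanism the standard bound after conditioning is $2\epsilon$ [9].

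These guarantees compare two true answers at a time. We ask how far they can be strengthened: when can the truncated output be produced from a single untruncated output, without the data? In that case every guarantee that is closed under post-processing carries over. Otherwise, by the Blackwell–Le Cam theorem [10], there is a decision problem in which an adversary does strictly better with the truncated output.

The closest earlier work is by Bayarri and DeGroot [11], who compared truncated and unrestricted samples as statistical experiments for particular families, including the normal. Hu et al. [5] remark that the truncated Gaussian is not a post-processing of the Gaussian. We know of no earlier classification. Our contributions are as follows:

- We give loop-free post-processings that turn the logistic and Gumbel mechanisms into their truncations to any interval. The truncated logistic mechanism thus keeps both its pure DP and its RDP guarantee.
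- We prove that, up to location, scale and reflection, no other noise with a positive log-concave density has this property. The property is required for all real query values. No further smoothness is assumed.

The constructions are elementary, and the Gumbel one rests on classical properties of the exponential law [12]. The converse is the main result. Its proof passes through a functional equation of the type satisfied by exponential functionals of Lévy processes [13, 14], and borrows the Frullani formula for a Lévy exponent from fluctuation theory.

## 2 Preliminary Knowledge

### 2.1 Privacy and Truncation

Let $\theta\in\mathbb R$ be the true answer to a query of sensitivity $\mu$. A mechanism is $(\alpha,R)$-RDP if its output laws $P,Q$ on neighboring datasets satisfy
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln \mathbf E_Q\Big[\Big(\frac{dP}{dQ}\Big)^\alpha\Big]\le R.$$
It is $\epsilon$-DP if $P\le e^\epsilon Q$. Both properties are preserved by post-processing.

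The noise $Z$ has a positive density $p$ and distribution function $F$, and $\bar F=1-F$.

**Definition 2.1 (Simulable truncation).** For an interval $I$, the noise $Z$ is *$I$-simulable* if there is a Markov kernel $K$ that, for every $\theta\in\mathbb R$, maps the law of $\theta+Z$ to its conditional law given $\theta+Z\in I$.

The kernel may depend on $I$, but not on $\theta$. The property is unchanged by translating $Z$ or $I$, and by scaling or reflecting both.

The standard *logistic* law has $F(z)=1/(1+e^{-z})$, and the standard *Gumbel* law has $F(z)=\exp(-e^{-z})$. The same names cover their translates and positive multiples.

### 2.2 Log-Concave Noise

For log-concave $p$, define the tail rates
$$\kappa=\lim_{z\to\infty}\frac{p(z)}{\bar F(z)},\qquad \kappa'=\lim_{z\to-\infty}\frac{p(z)}{F(z)}.$$
Both are increasing limits and lie in $(0,\infty]$.

Suppose both are finite. Then $e^{\kappa z}p(z)$ is nondecreasing, and $M(s)=\mathbf Ee^{sZ}$ is analytic on $-\kappa'<\operatorname{Re}s<\kappa$ and tends to infinity at the two real endpoints. For small $\zeta>0$, the function $e^{(\kappa-\zeta)z}p(z)$ is unimodal with maximum at most $\zeta M(\kappa-\zeta)$. Integration by parts gives
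$$|M(\kappa-\zeta+i\xi)|\le 2\zeta M(\kappa-\zeta)/|\xi|.\tag{1}$$

### 2.3 Analytic Tools

Fourier transforms use the kernel $e^{i\xi y}$. The first two lemmas are standard.

**Lemma 2.2 (Laplace transforms [15, §§3.1, 7.4]).** Let $f$ be analytic on $0<\operatorname{Re}s<\kappa$, with $|f(s)|\le C(1+|s|)^Nd(s)^{-N}$, where $d(s)$ is the distance to the edges. Then $f$ has tempered boundary values on both edges. There is a unique distribution $\Lambda$ such that, for each $\sigma\in[0,\kappa]$, $e^{\sigma y}\Lambda$ is tempered with Fourier transform $f(\sigma+i\,\cdot)$.

We call $f$ the *transform* of $\Lambda$. On $0<\operatorname{Re}s<1$, the transforms of $1/(1+e^y)$ and $\mathrm{p.v.}\,1/(e^y-1)$ are $\pi/\sin\pi s$ and $-\pi\cot\pi s$. The standard logistic law has $M(s)=\pi s/\sin\pi s$.

**Lemma 2.3 (Reflection [16, Ch. II]).** Let $G$ be analytic in a strip, with $\operatorname{Im}G<0$. Then $G$ has distributional boundary values. If they are real on an open segment of an edge, then $G$ continues analytically across that segment, and $G'\neq0$ on it.

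**Lemma 2.4.** A real polynomial $Q$ with $\int_{1/4}^{3/4}|\operatorname{Re}Q(\sigma+i\xi)|\,d\sigma=O(1+|\xi|)$ has degree at most one.

*Proof.* Suppose the degree is $n\ge2$. If $n$ is even, $\operatorname{Re}Q$ has a nonzero $\xi^n$ term. If $n$ is odd, its $\xi^{n-1}$ coefficient is a nonconstant function of $\sigma$. In both cases the integral grows at least quadratically. ∎

## 3 Truncated Logistic and Gumbel Mechanisms

This section constructs the two post-processings and derives the logistic privacy bound.

### 3.1 Algorithm Description

Each algorithm receives an interval $[a,b]$ and one noisy answer $x=\theta+\lambda Z$, where $Z$ is standard. The first clamps $x$ to a random subinterval. The second wraps it around the interval in exponential coordinates.

> **Algorithm 1: Logistic noise**
> 1. Draw $U$ uniformly from $(0,1)$.
> 2. Set $a'=-\lambda\ln\big((1-U)e^{-a/\lambda}+Ue^{-b/\lambda}\big)$.
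> 3. Set $b'=\lambda\ln\big((1-U)e^{a/\lambda}+Ue^{b/\lambda}\big)$.
> 4. Return $\min(\max(x,a'),b')$.

> **Algorithm 2: Gumbel noise**
> 1. Set $A=e^{-b/\lambda}$ and $B=e^{-a/\lambda}$.
> 2. Return $-\lambda\ln\big(A+(e^{-x/\lambda}\bmod (B-A))\big)$.

Infinite endpoints are allowed, with $r\bmod\infty=r$. On $[0,\infty)$, Algorithm 1 returns the larger of $x$ and an independent exponential variable of mean $\lambda$.

### 3.2 Main Result

**Theorem 3.1.** For every $\theta$ and $a<b$, the output of each algorithm has the law of $x$ conditioned on $[a,b]$. With $\epsilon=\mu/\lambda$, the truncated logistic mechanism is $\epsilon$-DP on every interval, and for every $\alpha>1$ it satisfies
$$\Big(\alpha,\ \frac1{\alpha-1}\ln\frac{\sinh((\alpha-\frac12)\epsilon)}{(2\alpha-1)\sinh(\epsilon/2)}\Big)\text{-RDP}.$$

*Proof.* Take $\lambda=1$ and finite endpoints. Infinite endpoints follow by taking limits.

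In Algorithm 1, convexity gives $a'\le b'$. For $y\in[a,b]$,
$$\Pr(b'\le y)=\frac{e^y-e^a}{e^b-e^a},\qquad \Pr(a'\le y)=e^{b-y}\,\frac{e^y-e^a}{e^b-e^a}.$$
The output is therefore at most $y$ with probability
$$\Pr(a'\le y)F(y-\theta)+\Pr(b'\le y)\bar F(y-\theta)
=\frac{e^y-e^a}{e^b-e^a}\cdot\frac{e^b+e^\theta}{e^y+e^\theta}
=\frac{F(y-\theta)-F(a-\theta)}{F(b-\theta)-F(a-\theta)}.$$

In Algorithm 2, $e^{-x}$ is exponential with rate $e^\theta$. Its remainder modulo $B-A$ has density proportional to $\exp(-e^\theta r)$ on $[0,B-A)$. Adding $A$ gives the law of $e^{-x}$ conditioned on $[A,B]$.

It remains to bound the untruncated logistic mechanism. With $v=F(z)$, the likelihood ratio for a shift $\epsilon$ is $e^\epsilon/(v+e^\epsilon(1-v))^2$, which lies in $[e^{-\epsilon},e^\epsilon]$. Integrating its $\alpha$-th power over $v\in(0,1)$ gives the stated ratio of hyperbolic sines, which increases with the size of the shift. ∎

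## 4 Other Truncated Log-Concave Mechanisms

This section proves the converse. We first deduce it from three auxiliary theorems, and then prove those.

### 4.1 Main Result

**Theorem 4.1.** Let $Z$ have a positive log-concave density on $\mathbb R$. The following are equivalent.

1. $Z$ is $[a,b]$-simulable for all finite $a<b$.
2. $Z$ is $(-\infty,0]$-simulable and $[0,\infty)$-simulable.
3. $Z$ is logistic, or one of $Z,-Z$ is Gumbel.

In particular, if $Z$ is also symmetric, it is $[0,\infty)$-simulable if and only if it is logistic.

*Proof.* Theorem 3.1 gives (3)⇒(1).

For (1)⇒(2), let $K_n$ be a kernel for $[-n,0]$. At $\theta=0$, the joint laws of its input and output are tight. Disintegrate a subsequential weak limit to obtain a kernel $K$. The first marginal is fixed, so $K_n\varphi\to K\varphi$ weak-\* in $L^\infty$ along this subsequence, for every bounded continuous $\varphi$. Integrating against $p(\cdot-\theta)$ shows that $K$ works for $(-\infty,0]$. The other half-line is treated in the same way.

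Now assume (2). If $\kappa$ or $\kappa'$ is infinite, Theorem 4.2 applied to $Z$ or $-Z$ gives (3).

Suppose both are finite, and apply Theorem 4.3 to $Z$ and to $-Z$. Then $M$ has no zeros on $-\kappa'<\operatorname{Re}s<\kappa$. Put $u=\ln M$. The distributions representing $u'$ on the two sides of the imaginary axis agree, since both have Fourier transform $u'(i\xi)$. Call this distribution $\Lambda$. Reflecting $Z$ replaces $\Lambda(y)$ by $-\Lambda(-y)$, so the two applications give
$$\frac1{e^{\kappa y}-1}\ \le\ \Lambda\ \le\ \frac1{1-e^{-\kappa'y}}\qquad\text{on }\mathbb R\setminus\{0\}.\tag{2}$$
Letting $y\downarrow0$ gives $\kappa\ge\kappa'$, and letting $y\uparrow0$ gives $\kappa\le\kappa'$. Rescale so that $\kappa=\kappa'=1$. The two bounds in (2) then differ by exactly $1$.

For the standard logistic law, the corresponding distribution is $\Lambda_0=\mathbf 1_{y<0}+\mathrm{p.v.}\,1/(e^y-1)$. By (2), away from zero $\Lambda-\Lambda_0$ is a function $g$ with $|g|\le1$ and $yg(y)\ge0$. Since $e^{\pm y}g$ are tempered and have constant sign on each half-line, $e^{\sigma y}g$ is integrable for $|\sigma|<1$. Hence
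$$w(s)=\exp\int(e^{sy}-1)\frac{g(y)}y\,dy\tag{3}$$
is the moment generating function of an infinitely divisible variable $W$.

A distribution supported at zero has a polynomial transform. Therefore
$$M(s)=\frac{\pi s}{\sin\pi s}\,w(s)\,e^{Q(s)}$$
for a real polynomial $Q$ with $Q(0)=0$. By Theorem 4.3(b) and Lemma 2.4, $Q$ is linear. After a translation, $Z$ has the law of $L+W$, where $L$ is standard logistic and independent of $W$.

Theorem 4.4 gives $\Pr(W>0)=0$. Applied to $-Z$, it gives $\Pr(W<0)=0$. Thus $Z$ is logistic. ∎

### 4.2 A Tail Lighter than Exponential

**Theorem 4.2.** Let $p$ be positive and log-concave with $\kappa=\infty$. If $Z$ is simulable on both half-lines, then $-Z$ is Gumbel.

*Proof.* Write $X=\theta+Z$. The density is eventually decreasing and $\bar F=o(p)$ at $+\infty$. So for every measurable $\varphi\ge0$,
$$\mathbf E\varphi(X)=O(\Pr(X>y))\ \text{ as }\theta\to-\infty\quad\Longrightarrow\quad\varphi=0\ \text{ a.e. on }(-\infty,y).\tag{4}$$

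Let $K$ be the kernel for $(-\infty,0]$, let $Y$ be its output, and fix $y<0$. We have $\Pr(Y>y)\le\Pr(X>y)$. By (4), $X\le y$ implies $Y\le y$ almost surely. Consequently
$$\Pr(X>y,\ Y\le y)=\frac{F(y-\theta)}{F(-\theta)}-F(y-\theta)\le\Pr(X>0).$$
By (4) again, $y<X<0$ implies $Y>y$ almost surely. Taking all rational $y$ shows that $Y=X$ whenever $X<0$.

It follows that $K$ maps the law of $X$ given $X>0$ to the law of $X$ given $X\le0$, for every $\theta$. By translation, the lower truncation at any threshold $b$ is a post-processing of the upper one. By hypothesis, the upper one is a post-processing of $X$.

Test $\theta=0$ against $\theta=t>0$. The likelihood ratio is monotone, so threshold tests are optimal in all three experiments. Without truncation, the best power at level $q$ is $\beta(q)=\bar F(\bar F^{-1}(q)-t)$. Post-processing cannot increase power. With $v=\bar F(b)$, this says
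$$\frac{\beta(v+q(1-v))-\beta(v)}{1-\beta(v)}\le\frac{\beta(qv)}{\beta(v)}\le\beta(q).$$
As $v\downarrow0$ the left side tends to $\beta(q)$, so $\beta(qv)/\beta(v)\to\beta(q)$. This limit is multiplicative in $q$. Hence $\beta(q)=q^{\gamma(t)}$, that is,
$$-\ln\bar F(z-t)=\gamma(t)\,(-\ln\bar F(z))\qquad\text{for all }z\text{ and all }t>0.$$
Thus $\ln(-\ln\bar F)$ is affine, and $-Z$ is Gumbel. ∎

### 4.3 Exponential Tails

**Theorem 4.3.** Let $p$ be positive and log-concave with $\kappa,\kappa'<\infty$, and let $Z$ be $(-\infty,0]$-simulable.

(a) For each $t>0$ there is a measure $\nu_t\ge0$, with $\int e^{\sigma y}\nu_t(dy)<\infty$ for $0<\sigma<\kappa$, such that
$$\frac{p(z)}{F(z+t)}=(p*\nu_t)(z).\tag{5}$$

(b) $M$ has no zeros on $0\le\operatorname{Re}s<\kappa$, and $u=\ln M$ satisfies
$$\int_0^\kappa|\operatorname{Re}u(\sigma+i\xi)|\,d\sigma=O(1+|\xi|).\tag{6}$$

(c) $u'$ is the transform of a distribution $\Lambda$ as in Lemma 2.2, and $\Lambda\ge1/(e^{\kappa y}-1)$ on $\mathbb R\setminus\{0\}$.

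*Proof.*

**I. The mixture identity.** Let $K$ be the kernel, put $y=-t$, and let $m_\delta(dx)=\delta^{-1}K(x,[y-\delta,y])\,dx$. Since $p\le\kappa'F$,
$$\int p(x-\theta)\,m_\delta(dx)=\frac{F(y-\theta)-F(y-\delta-\theta)}{\delta F(-\theta)}\le\kappa'.$$
So the measures $m_\delta$ have uniformly bounded mass on unit intervals. Take a subsequential vague limit as $\delta\downarrow0$. The exponential decay of $p$ lets us pass to the limit in the integral. The image of the limit under $x\mapsto y-x$ satisfies (5), and Tonelli's theorem gives its exponential moments. This proves (a).

**II. A distant boundary produces a Lévy exponent.** Let $\zeta_0=\min(\kappa,\kappa')$ and $\hat\nu_t(s)=\int e^{sy}\nu_t(dy)$. For real $s\in(\kappa-\zeta_0,\kappa)$, as $t\to\infty$,
$$M(s)\,\frac{\hat\nu_t(s)-1}{\bar F(t)}=\int e^{sz}p(z)\frac{\bar F(z+t)}{\bar F(t)F(z+t)}\,dz\ \longrightarrow\ M(s-\kappa).$$
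Indeed, on $z\ge-t$ the fraction tends to $e^{-\kappa z}$ and is at most $\max(1,e^{-\kappa z})/F(0)$. On $z<-t$, log-concavity of $F$ gives $p(z)/F(z+t)\le\kappa'F(-t)/F(0)$. That region contributes at most $e^{(\kappa-\kappa'-s+o(1))t}\to0$.

Define $\psi$ on $(0,\zeta_0)$ by
$$M(-\zeta)=\psi(\zeta)\,M(\kappa-\zeta).\tag{7}$$
Then $\psi>0$ and $\psi(0+)=0$.

For fixed $s_1\in(\kappa-\zeta_0,\kappa)$, the function $\exp\big((\hat\nu_t(s)-\hat\nu_t(s_1))/\bar F(t)\big)$ is a compound Poisson moment generating function in $s-s_1$. By the continuity theorem, its limit belongs to an infinitely divisible law. This limit stays bounded as $s\uparrow\kappa$, so we can tilt the law to $s=\kappa$. We obtain an infinitely divisible $S$ with $\mathbf Ee^{-\zeta S}=e^{\psi(\zeta)}$.

Since $\psi>0$, the mean of $S$ is finite and nonpositive. The Lévy–Khintchine formula [17, Thms. 8.1, 25.17] gives
$$\psi(\zeta)=a_1\zeta+a_2\zeta^2+\int(e^{-\zeta y}-1+\zeta y)\,\Pi(dy),\qquad a_1,a_2\ge0.$$
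This extends $\psi$ continuously to $0\le\operatorname{Re}\zeta<\zeta_0$ and analytically to the interior, where (7) persists. Also $\Pi\ne0$. Otherwise $\psi$ would be a polynomial, and (7) would keep $M(-\zeta)$ bounded as $\zeta\uparrow\kappa'$.

There is $c>0$ such that
$$\operatorname{Re}\big(\psi(\zeta)/\zeta^2\big)\ge c\qquad\text{for small }\zeta\ne0\text{ with }\operatorname{Re}\zeta\ge0.\tag{8}$$
To see this, note that $(e^{-\zeta y}-1+\zeta y)/\zeta^2\to y^2/2$ as $\zeta\to0$. For $y<0$ the convergence is dominated. For $y>0$ the real part is nonnegative, being bounded and harmonic in $\zeta$ with boundary values $(1-\cos\xi y)/\xi^2$. Fatou's lemma now gives (8).

**III. Counting zeros.** Let $\Gamma=\{\xi\in\mathbb R:\psi(i\xi)=0\}$. If $0\ne\xi\in\Gamma$, then $a_2=0$ and $e^{i\xi y}=1$ for $\Pi$-almost every $y$, so $i\xi$ is a period of $\psi$. Hence $\Gamma=\{0\}$ or $\Gamma=(2\pi/h)\mathbb Z$ for some $h>0$. For $0\neq\xi\in\Gamma$, (1) and (7) give
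$$|M(-\zeta+i\xi)|\le2\zeta M(-\zeta)/|\xi|,$$
and therefore $M(i\xi)=0$.

For $\xi\notin\Gamma$, put $\ell(\xi)=\operatorname{Log}(-\psi(-i\xi))$, with the principal logarithm. Since $\operatorname{Re}\psi(-i\xi)\le0$, we have $|\operatorname{Im}\ell|\le\pi/2$.

Equation (7) extends $M$ continuously to $\kappa+i\xi$ for $\xi\notin\Gamma$. By (7), (8) and periodicity, near any point of this edge $|M|$ is bounded above and below by powers of the distance to that point. So zeros do not accumulate at the edge, and
$$m(T)=\int_0^\kappa\ln|M(\sigma+iT)|\,d\sigma$$
is continuous. It is bounded above by $\int_0^\kappa\ln M(\sigma)\,d\sigma<\infty$.

Let $n(T)$ count, with multiplicity, the zeros with $0\le\operatorname{Re}s<\kappa$ and $0<\operatorname{Im}s<T$. Let $k(T)=|\Gamma\cap(0,T)|$. For $T>0$ outside a discrete set, the Cauchy–Riemann equations identify $m'(T)$ with the change in $\arg M$ along the segment from $\kappa+iT$ to $iT$.

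Apply the argument principle to $[-\delta,\kappa-\delta]\times[0,T]$ and let $\delta\downarrow0$. The bottom side contributes nothing. By (7), the vertical sides together contribute minus the change in $\arg\psi(\delta-i\xi)$ over $0\le\xi\le T$.

Move this last path to the imaginary axis, with a small quarter circle around $0$ and half circles around the other zeros of $\psi$. By (8), near $0$ we have $\arg\psi=2\arg\zeta+\operatorname{Arg}(\psi/\zeta^2)$, and the last term equals $\operatorname{Im}\ell$ on the axis. The other zeros behave identically by periodicity. The change is therefore $\operatorname{Im}\ell(T)-\pi-2\pi k(T)$, and
$$m'(T)=\operatorname{Im}\ell(T)-\pi+2\pi\big(n(T)-k(T)\big).$$

The integer $n-k$ is nonnegative and nondecreasing. If it were ever positive, then $m'\ge\pi/2$ from that point on, contradicting the upper bound on $m$. So the only zeros on $0\le\operatorname{Re}s<\kappa$ are the points of $i\Gamma\setminus\{0\}$.

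Thus $u=\ln M$ is analytic on the open strip, and its boundary values satisfy
$$u(i\xi)-u(\kappa+i\xi)=\ell(\xi)-i\pi\operatorname{sgn}\xi\qquad(\xi\notin\Gamma).\tag{9}$$
Moreover $|m'|\le3\pi/2$ and $\operatorname{Re}u(\sigma+i\xi)\le\ln M(\sigma)$, which together give (6).

**IV. The inequality for $\Lambda$.** The interior gradient estimate for harmonic functions and (6) give $|u'(s)|\le C(1+|s|)d(s)^{-2}$. Lemma 2.2 provides $\Lambda$. The boundary singularities of $u$ are logarithmic, so (9) also holds in the sense of distributions.

We claim that $-\ell$ is the Fourier transform of a tempered distribution $H$ that is nonnegative away from zero. Choose a compact $A\subset\mathbb R\setminus\{0\}$ with $\Pi(A)>0$. Then
$$\int_A(1-\cos\xi y)\,\Pi(dy)\le|\psi(-i\xi)|\le C(1+\xi^2).$$
By Jensen's inequality, the integral of $|\ell|$ over $[\xi,\xi+1]$ is $O(\ln(2+|\xi|))$. Frullani's formula and dominated convergence then give, in tempered distributions,
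$$\ell(\xi)=\lim_{q\downarrow0}\lim_{\delta\downarrow0}\int_\delta^\infty\big(e^{-r}-e^{-qr}e^{r\psi(-i\xi)}\big)\frac{dr}r.$$
Each $e^{r\psi(-i\xi)}$ is a characteristic function. So each integral is a constant minus the Fourier transform of a positive measure, which proves the claim.

Differentiate (9) in $\xi$ and invert the Fourier transform. This gives
$$(e^{\kappa y}-1)\Lambda=1+yH.\tag{10}$$
Since $y/(e^{\kappa y}-1)>0$, part (c) follows.

**V. Excluding the lattice case.** To finish (b), we rule out $\Gamma=(2\pi/h)\mathbb Z$. Suppose it holds, and rescale so that $\kappa=1$.

Now $\ell$ is periodic, so $H$ is supported on $h\mathbb Z$. By (10), $\ln(M(s)\sin\pi s)$ is the sum of a function with period $2\pi i/h$ and a real polynomial. The polynomial has degree at most one, by (6) and Lemma 2.4. After translating $Z$, a Laurent expansion gives
$$M(s)=\frac\pi{\sin\pi s}\sum_{j\in\mathbb Z}c_je^{sjh}\qquad(0<\operatorname{Re}s<1),$$
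with real $c_j$ and absolute convergence. Hence
$$p(z)=\sum_j\frac{c_j}{1+e^{z-jh}},\qquad\bar F(z)=\sum_jc_j\ln(1+e^{jh-z}).$$
Both functions are analytic on $|\operatorname{Im}z|<\pi$. For $x\notin h\mathbb Z$, the boundary value $F(x+i\pi)$ exists and has imaginary part $\pi\sum_{jh>x}c_j$.

Let $\omega=\sum_j c_j\delta_{jh}$. Continue the identity $p(z)=F(z+t)(p*\nu_t)(z)$ to $z=jh+i(\pi-\delta)$, multiply by $i\delta$, and let $\delta\downarrow0$. The function $i\delta/(1-e^{x-i\delta})$ tends to $\mathbf 1_{x=0}$ and is bounded in modulus by $Ce^{-x/2}$. Dominated convergence gives
$$c_j=F(jh+t+i\pi)\cdot(\omega*\nu_t)(\{jh\})\qquad(t>0,\ t\notin h\mathbb Z).$$
If $c_j\ne0$, all these values of $F$ are real, which forces $c_k=0$ for every $k>j$. So only one coefficient is nonzero. But then $p$ is not integrable at $-\infty$, a contradiction. ∎

### 4.4 Removing the Extra Summand

The remaining step compares the two sides of (5) near the complex singularity of $p$ at $i\pi$.

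**Theorem 4.4.** Let $Z=L+W$, where $L$ is standard logistic and $W$ is independent with moment generating function (3). Assume that $g$ is bounded, $yg(y)\ge0$, and $e^{\sigma y}g$ is integrable for $|\sigma|<1$. If the conclusion of Theorem 4.3(a) holds with $\kappa=1$, then $\Pr(W>0)=0$.

*Proof.* As logistic mixtures, $p$ and $F$ are analytic on $|\operatorname{Im}z|<\pi$, with $|p(x+iv)|\le C_vp(x)$. For $0<v<\pi$,
$$\operatorname{Im}F(x+iv)=\mathbf E\,\frac{\sin v}{2(\cosh(x-W)+\cos v)}>0.\tag{11}$$
As $v\uparrow\pi$, this function of $x$ converges weakly to $\pi$ times the law of $W$. Lemma 2.3 applies to $G=1/F$ on $0<\operatorname{Im}z<\pi$.

Fix a nonnegative $\chi\in C_c^\infty(0,\infty)$ and put
$$G_\chi(z)=\int\chi(t)G(z+t)\,dt,\qquad\rho(dy)=e^{y/2}\int\chi(t)\nu_t(dy)\,dt.$$
The function $G_\chi$ is smooth up to $\operatorname{Im}z=\pi$. By (5), the transform of $\nu_t$ is continuous in $t$, so $\rho$ is a well-defined finite positive measure.

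Let $P_v(x)=e^{x/2}p(x+iv)$. Averaging (5) and continuing analytically gives $G_\chi(\cdot+iv)P_v=P_v*\rho$. With $s=\frac12+i\xi$,
$$\hat P_v(\xi)=e^{-ivs}\frac{\pi s}{\cosh\pi\xi}\,w(s).$$
This is $O(1+|\xi|)$ uniformly in $0\le v\le\pi$. So $P_v$ has a tempered limit $P$ as $v\uparrow\pi$, and
$$G_\chi(\cdot+i\pi)\,P=P*\rho.\tag{12}$$

By (3),
$$\ln\frac{w(s+i\eta)}{w(s)}=\int e^{i\xi y}e^{y/2}(e^{i\eta y}-1)\frac{g(y)}y\,dy.$$
For fixed $\eta$, this tends to zero as $\xi\to\infty$ by the Riemann–Lebesgue lemma. It is $O(\ln(2+|\eta|))$ uniformly in $\xi$, because $g$ is bounded and $e^{y/2}g$ is integrable. Therefore $\hat P(\xi+\eta)/\hat P(\xi)\to1$ as $\xi\to+\infty$, and for $\xi\ge1$ the ratio is bounded by a fixed polynomial in $|\eta|$.

Put $P^\xi=e^{i\xi x}P/\hat P(\xi)$. By Fourier inversion and dominated convergence, every test function $\varphi$ satisfies
$$\langle P^\xi,\varphi(\cdot+y)\rangle\to\varphi(y)\qquad\text{uniformly in }y.$$
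Choose $\varphi(0)=1$ and test (12) against $e^{i\xi x}\varphi(x)/\hat P(\xi)$. We obtain
$$G_\chi(i\pi)=\int e^{i\xi y}\varphi(y)\,\rho(dy)+o(1).$$
Averaging over $\xi\in[1,T]$ and letting $T\to\infty$ gives $G_\chi(i\pi)=\rho(\{0\})\ge0$.

Since $\chi$ was arbitrary, the boundary values of $G$ on $(0,\infty)+i\pi$ are real and nonnegative. By Lemma 2.3, $G$ is analytic across this ray with $G'\ne0$. A nonnegative function with nonvanishing derivative has no zeros on an open interval. Hence $F=1/G$ is analytic and real on the ray. By (11), $W$ has no mass in $(0,\infty)$. ∎

## 5 Conclusion

Among noises with a positive log-concave density on the line, truncation to every interval is a post-processing exactly for the logistic, Gumbel and reflected Gumbel laws. In particular, the Gaussian and Laplace bounds of [3] cannot be strengthened to post-processing for all real query values. Logistic noise does admit this strengthening, and keeps its pure DP and RDP guarantees on every interval.

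The converse uses log-concavity, exact simulation and an unbounded range of query values. It does not cover queries clipped to a bounded range, as in the algorithms of [3], although Theorem 3.1 does. We leave open that setting, approximate simulation, and noise that is not log-concave.
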